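# WORST-CASE LOWER BOUNDS FOR A CLASS OF LEARNING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Breiman and Wurtele [3] considered a class of algorithms that learn a separating hyperplane from independent observations. Each misclassification is followed by a correction proportional to the violation. The factor of proportionality may be chosen afresh each time between a fixed $\theta>0$ and $2$. They proved that the estimates converge to a weakly separating vector, gave no rate, and suggested that sampling by categories might speed the process. This note shows that, in the worst case, no choice of factors and no plan of sampling by categories makes the probability of misclassification small in polynomially many observations.

We construct a nearly orthonormal population in $m$ dimensions, with margin of order $m^{-1/2}$, on which the perceptron makes fewer than $m$ corrections. Let any algorithm of the class start from the most probable vector of the first category. At each stage up to $\exp(m/(\log m)^{25})$, with probability at least $1-1/m$, its estimate misclassifies a fixed proportion $c(\theta)>0$ of the population (Theorem 1). This holds even if the factors are randomized and chosen with knowledge of the distribution and of the whole past. A second population forces an expected number of corrections of order $n^{1-\eta}$ in $n$ observations, for any fixed $\eta>0$ and all $n\le e^{c(\theta,\eta)m}$ (Theorem 2). For nearly orthonormal populations, neither range of $n$ can be extended beyond $e^{O(m)}$ (Theorem 3).

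The algorithms are forms of the relaxation method of Agmon [1] and of Motzkin and Schoenberg [10]. With the factor $1$, persistent error is easy to produce, since two vectors at an obtuse angle can be misclassified in turn forever. The question is whether larger or variable factors cure this. With the factor $2$, the process terminates on every finite strictly separable set, in any order ([10]; [2], Theorem 2.1). Dasgupta, Kalai and Monteleoni [5] showed that it also learns rapidly under the uniform distribution on a sphere. The rates for random projections in [6] and [9] concern the size of the violations, not their probability.

On the negative side, Goffin [8] showed by means of ill-conditioned systems that the relaxation method is not polynomial in the length of the input. The closest result known to us is that of Burago and Ivanov [4], who found a billiard trajectory with $2^m-1$ collisions in a cone with $m$ nearly orthogonal walls. Its velocities form a run of the algorithm with factor $2$, in one specially arranged order. The idea that small departures from right angles can multiply reflections is theirs. Here the order is random, the factors are arbitrary within their range, and the corrections occupy a fixed fraction of all observations.

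**2. Notation and assumptions.** Observations $X_1,X_2,\dots$ are drawn independently from a distribution $Q$ on the union of two categories $S_1,S_2\subset\mathbb R^m$. Put $Z_n=X_n$ if $X_n\in S_1$ and $Z_n=-X_n$ if $X_n\in S_2$. The *error* of a fixed vector $B$ is $\operatorname{err}(B)=P(B\cdot Z_1<0)$, so ties count in the algorithm's favor. We write $y^-=\max(-y,0)$, and $\|\cdot\|_q$ for the $L^q$ norm.

A population is *nearly orthonormal* if

(a) $S_1$ consists of at most $m$ unit vectors, with $|x\cdot x'|\le 1/(8m)$ for $x\ne x'$;

(b) $S_2=-S_1$ and $Q(x)=Q(-x)$.

The sum $B^*$ of the vectors of $S_1$ then satisfies $B^*\cdot x\ge7/8$ on $S_1$ and $|B^*|^2\le 9m/8$. Thus the assumptions of [3] hold, with margin $\epsilon=4/(5\sqrt m)$.

By (b), $Z_n$ has the same distribution whichever category is sampled. We use only that $Z_n$ has this distribution and is independent of the past. All results therefore remain true if the category of each observation is chosen in the light of the earlier ones.

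Two standard inequalities will be needed.

(A) Let $\xi_t\in[0,b]$ be a finite adapted sequence, $T=\sum\xi_t$, and $T'=\sum E(\xi_t\mid\text{past})$. For $\mu>0$, each of $P(T\ge2\mu,\ T'\le\mu)$ and $P(T\le\mu/2,\ T'\ge\mu)$ is at most $e^{-\mu/(8b)}$. This follows from Markov's inequality for the supermartingales $2^{T/b}e^{-T'/b}$ and $2^{-T/b}e^{T'/(2b)}$.

(B) (Freedman [7].) Suppose a martingale has increments at most $b$ in absolute value, and conditional variances with sum at most $V$. The probability that it ends $u$ or more below its starting value is at most $\exp(-u^2/[2(V+bu)])$.

**3. The algorithms.** Fix $0<\theta\le1/2$. A *$\theta$-rule* is a procedure of the form

$$B_{n+1}=B_n+\lambda_n(B_n\cdot Z_n)^-Z_n/|Z_n|^2,\qquad \theta\le\lambda_n\le1/\theta .$$

The factor $\lambda_n$ may depend on $Q$, on $X_1,\dots,X_n$ and on auxiliary randomization, but not on later observations. Every algorithm of [3] is a $\theta$-rule for some $\theta$, and factors greater than $2$ are admitted as well. Let $M_n$ be the number of corrections among the first $n$ observations.

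For comparison, the perceptron adds $Z_n$ itself whenever $B_n\cdot Z_n\le0$. Started from a vector of $S_1$ in a nearly orthonormal population, it makes fewer than $m$ corrections, because a sum of distinct vectors of $S_1$ has positive inner product with each of its terms.

**4. The example.** Choose integers $k\ge1$, $R\ge4$, $\nu\ge1$, put $N=\nu R$, and let $1\le Y\le N$. Suppose $m\ge(k+1)N+1$, and put

$$L=4N/\theta,\qquad a=\min(L^{-k-1},\,1/(8m)),\qquad \tau_l=2NR^{k-l}.$$

The set $S_1$ consists of a unit vector $x_*$ and of unit vectors $x_v$ arranged in *levels* $0,1,\dots,k$, with $N$ in each level. The inner products of distinct vectors are as follows.

(1) $x_u\cdot x_v=-a$ if $u$ and $v$ lie in adjacent levels, and $x_u\cdot x_v=0$ otherwise.

(2) $x_*\cdot x_v=-a^{l+1}Y^l$ if $v$ lies in level $l$.

These numbers are at most $a$ in absolute value, so the matrix is positive definite and such vectors exist.

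Let $P(Z_n=x_v)=1/\tau_l$ for $v$ in level $l$. Level $k$ has probability $1/2$, and all levels together have probability at most $2/3$. The remainder goes to $x_*$. With (b), this defines a nearly orthonormal population. We take $B_1=x_*$.

For $v$ in level $l$, define its *score* and *deficit* after $t$ observations by

$$y_v(t)=a^{-l-1}B_{t+1}\cdot x_v,\qquad d_v(t)=y_v(t)^-.$$

Thus $y_v(0)=-Y^l$. If $v$ is drawn at time $t$, the correction has *size* $e=\lambda_td_v(t-1)$. It raises $y_v$ by $e$, lowers every score in level $l+1$ by $e$, and lowers every score in level $l-1$ by $a^2e$. In particular, a draw of $v$ multiplies $d_v$ by at most $1-\theta$, and a correction of size $e>0$ leaves $y_v\le e$.

For an interval of integers $I=(s,t]$, let $F_l(I)$ be the total size of the corrections in level $l$ during $I$, with $F_{-1}=F_{k+1}=0$. Apart from its own corrections, each score in level $l$ falls during $I$ by

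$$U_l(I)=F_{l-1}(I)+a^2F_{l+1}(I).$$

Summing over $v$ in level $l$ gives

$$F_l(s,t]=N\,U_l(s,t]+\sum_v\big(y_v(t)-y_v(s)\big).\tag{4.1}$$

This description is valid as long as $x_*$ causes no correction.

LEMMA 1. *The vector $x_*$ never causes a correction, and $a^2F_l(0,t]\le1$ for all $l$ and $t$.*

PROOF. Suppose $x_*$ has caused no correction up to time $t$, and write $F_l=F_l(0,t]$. A correction of size $e$ lowers the deficit concerned by at least $\theta e$. Hence

$$F_l\le (N/\theta)(Y^l+F_{l-1}+a^2F_{l+1}).$$

Since $Y\le L$ and $aL\le1/2$, the number $f=\max_l F_l/L^{l+1}$ satisfies $f\le(1+2f)/4$. Thus $F_l\le L^{l+1}$, which gives $a^2F_l\le1$ and

$$B_{t+1}\cdot x_*=1-\sum_la^{2l+2}Y^lF_l\ge1-\sum_l(aL)^{2l+2}>0 .$$

Induction on $t$ completes the proof.

We shall bound the deficits by processes that do not depend on the rule. Fix a time $s$. For $v$ in level $l$ and $t\ge s$, let $D_v(t)$ be a non-negative function of $Z_{s+1},\dots,Z_t$. For $u$ in level $l+1$, start from a constant $D_u(s)\ge0$ and set

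$$D_u(t)=\begin{cases}(1-\theta)D_u(t-1)&\text{if }Z_t=x_u,\\ D_u(t-1)+(D_v(t-1)+1)/\theta&\text{if }Z_t=x_v,\ v\text{ in level }l,\\ D_u(t-1)&\text{otherwise.}\end{cases}\tag{4.2}$$

For $q\ge2$, let $\phi_l(t)$ be the largest of $1$ and the moments $ED_v(t)^q$ in level $l$.

LEMMA 2. (a) *Let $\rho\ge1$. Suppose $d_v(t)\le\rho(D_v(t)+1)$ throughout level $l$ for $s\le t\le s'$, and $d_u(s)\le\rho D_u(s)$. Then $d_u(t)\le\rho(D_u(t)+1)$ for $s\le t\le s'$.*

(b) *With $\Lambda=8q\nu/\theta^2$ and $\alpha=\theta/(2\tau_{l+1})$,*

$$\phi_{l+1}(t)\le(1-\alpha)\phi_{l+1}(t-1)+\alpha\Lambda^q\phi_l(t-1).$$

PROOF. Each observation preserves the inequality $d_u(t)\le\rho D_u(t)+a^2F_{l+2}(s,t]$. Part (a) then follows from Lemma 1.

For (b), put $\gamma=\theta/(4q\nu)$. By convexity, for $x,z\ge0$,

$$(x+z)^q\le(1-\gamma)^{1-q}x^q+\gamma^{1-q}z^q\le(1+2q\gamma)x^q+\gamma^{1-q}z^q .$$

Write $\tau=\tau_{l+1}$. The point $u$ is drawn with probability $1/\tau$, and level $l$ with probability $\nu/\tau$. Also $E(D_v+1)^q\le2^q\phi_l$. Therefore

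$$ED_u(t)^q\le\Big(1-\frac{\theta}{\tau}+\frac{2q\gamma\nu}{\tau}\Big)ED_u(t-1)^q+\frac{\nu\gamma}{\tau}\Big(\frac{2}{\gamma\theta}\Big)^q\phi_l(t-1).$$

Here $2q\gamma\nu=\theta/2$, $\nu\gamma\le\theta/2$ and $2/(\gamma\theta)=\Lambda$. Since the right side of (b) is at least $1$, this proves (b).

**5. Persistence of the error.** The mechanism is the following. A level with many deficits cannot shed them at once, since each member must wait to be drawn. Meanwhile its corrections lower the scores of the next level in a steady stream. That level is drawn $R$ times as often, so its deficits are corrected while they are still small. The corrections are then too small to protect it for long, and many of its members remain in deficit. We must show that this proportion does not decay from level to level, and that high scores acquired earlier are used up in time.

In this section $r$ is an even integer, and

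$$R=\nu=Y=r^{12},\qquad N=r^{24},\qquad K=64/\theta^2 .$$

We assume that $r$ exceeds a bound depending only on $\theta$. The letter $C$ denotes constants depending only on $\theta$. In particular, all estimates are uniform in $k$.

Let $H_j(t)$ be the mean deficit in level $j$. Say that a level $j<k$ is *steady from $s$ at rate $\rho$* if

$$\rho|I|/\tau_{j+1}\le F_j(I)\le K\rho|I|/\tau_{j+1}$$

for every interval $I\subset(s,s+\tau_j/r]$ of length $|I|\ge\tau_{j+1}/r$.

LEMMA 3. *Fix $j<k$ and a time $s$, and let $H=H_j(s)$. Outside an event of probability at most $e^{-r}$, the following is true. If $H>0$, if no deficit in level $j$ exceeds $r^4H$ at time $s$, and if $U_j(s,s+\tau_j/r]\le H$, then level $j$ is steady from $s$ at rate $\theta\nu H/8$.*

PROOF. Condition on the history up to time $s$, with $H>0$. Put $b=2r^4H$ and $\mu=\nu H/(4r)$. Let $\xi_t=\min(b,d_v(t-1))$ if $Z_t=x_v$ with $v$ in level $j$, and $\xi_t=0$ otherwise.

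Divide $(s,s+\tau_j/r]$ into $4R$ cells of length $\tau_{j+1}/(4r)$, and form the sums $T,T'$ of (A) in each cell. Outside an event of probability at most $8R\exp(-r^7/128)\le e^{-r}$, every cell satisfies

$$T'\le2\mu\ \Rightarrow\ T\le4\mu,\qquad T'\ge\mu/2\ \Rightarrow\ T\ge\mu/4 .$$

Under the hypotheses, no deficit in level $j$ exceeds $b$ during the interval, and $H_j\le2H$ throughout. The conditional mean of $\xi_t$ is then $\nu H_j(t-1)/\tau_{j+1}$. Thus $T'\le2\mu$, and hence $T\le4\mu$, in every cell.

The total deficit removed from the level is therefore at most $16R\mu=4NH/r\le NH/2$. So $H_j\ge H/2$ throughout, which gives $T'\ge\mu/2$ and $T\ge\mu/4$. It follows that $\theta\mu/4\le F_j\le4\mu/\theta$ on every cell.

An interval at least four cells long contains cells making up at least half its length, and is covered by cells of at most twice its length. The lemma follows.

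LEMMA 4. *There is $c_0=c_0(\theta)>0$ with the following property. Fix $j<k$ and times $s\le s'\le s+\tau_j/r$, where either* (i) *$s=0$, or* (ii) *$s>0$ and $s'-s\ge\tau_j/(2r)$. Outside an event of probability at most $e^{-r}$, the following is true.*

*Suppose level $j$ is steady from $s$ at a rate $\rho\ge1$. In case* (i) *suppose $\rho=\theta\nu^{j+1}/8$. In case* (ii) *suppose*

$$|y_v(s)|\le\rho\nu^{i-1}r^{7i}\quad\text{for }v\text{ in level }j+i,\ 1\le i\le k-j.\tag{5.1}$$

*Then*

(a) *$|y_v(s')|\le\rho\nu^{i-1}r^{3i}$ for $v$ in level $j+i$, $1\le i\le k-j$;*

(b) *at least $c_0N$ members of level $j+1$ have $y_v(s')\le-\rho$.*

PROOF. Write $\tau=\tau_{j+1}$, so that $\tau_j/r=r^{11}\tau$. Measure scores and sizes in units of $\rho$. In case (i) put $s^*=s$ and $A_i=(8/\theta)\nu^{i-1}$. In case (ii) put $s^*=s+r^2\tau$ and $A_i=\nu^{i-1}r^{7i}$. In both cases $|y_v(s)|\le A_i$ in level $j+i$. The exceptional event will depend only on $Z_{s+1},\dots,Z_{s'}$, and not on $\rho$ or on the rule.

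*Step 1: moments.* Let $n_v(I)$ be the number of draws of $v$ in $I$. For $v$ in level $j+1$ and $s\le t\le s'$, define

$$D_v(t)=A_1(1-\theta)^{n_v(s,t]}+K\sum_{0\le g<(t-s)/\tau}(1-\theta)^{n_v(t-g\tau,\,t]} .$$

Then $d_v(t)\le D_v(t)+1$. To see this, cut $(s,t]$ from the right into pieces of length $\tau$, the last possibly shorter. By steadiness, level $j$ adds at most $K$ to the deficit during each piece. Every later draw of $v$ multiplies that contribution by at most $1-\theta$. Level $j+2$ adds at most $1$ in all, by Lemma 1.

Since $E(1-\theta)^{qn_v(I)}\le E(1-\theta)^{n_v(I)}\le e^{-\theta|I|/\tau}$, we have for $q\ge1$

$$\|D_v(t)\|_q\le A_1e^{-\theta(t-s)/(q\tau)}+2Kq/\theta.\tag{5.2}$$

Define $D$ in the levels $j+i$, $i\ge2$, by (4.2), with initial values $A_i$. By Lemma 2(a), $d_v\le D_v+1$ in all these levels. Take $q=r$ and put $\psi_i=\phi_{j+i}/\Lambda^{r(i-1)}$. Lemma 2(b) gives, for $i\ge2$,

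$$\psi_i(t)\le(1-\alpha_i)\psi_i(t-1)+\alpha_i\psi_{i-1}(t-1),\qquad\alpha_i=\theta R^{i-1}/(2\tau).\tag{5.3}$$

Now $\psi_i(s)\le(A_i/\nu^{i-1})^r\le r^{7ir}$, and $\psi_1\le(2r^7)^r$ by (5.2). Hence $\psi_i\le(2r^{7i})^r$ throughout $[s,s']$.

Put $W=(3Kr/\theta)^r$. We claim that $\psi_i\le iW$ on $[s^*,s']$. In case (i) we have $\psi_1\le W$ and $\psi_i(s)\le W$, so the claim follows from (5.3).

In case (ii) we show that $\psi_i\le iW$ from time $s_i=s+r^2\tau(1-2^{-i})$ onward. These times are integers, since $2^{k-j}$ divides $\tau$. For $i=1$, use (5.2). For $i\ge2$, iterate (5.3) from time $s_{i-1}$. For $t\ge s_i$ this gives

$$\psi_i(t)\le(i-1)W+(2r^{7i})^r\exp(-\theta R^{i-1}r^22^{-i-1}).$$

For large $r$ the last term is at most $1$, for all $i\ge2$. The claim follows.

Since $\Lambda=8r\nu/\theta^2$, we conclude that for $v$ in level $j+i$,

$$\|D_v(t)+1\|_r\le\begin{cases}(Cr^8)^i\nu^{i-1},&s\le t\le s',\\ (Cr)^i\nu^{i-1},&s^*\le t\le s'.\end{cases}\tag{5.4}$$

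*Step 2: no large corrections.* Add the numbers $(D_v(t-1)+1)^r$ over all draws $Z_t=x_v$ from level $j+i$ with $t\in(s^*,s']$. Add also the $N$ numbers $(D_v(s')+1)^r$ of that level.

The expected number of these draws is at most $NR^i$, and $Z_t$ is independent of $D_v(t-1)$. Also $2NR^i\le2^{ir}$. By (5.4), the sum has expectation at most $((2Cr)^i\nu^{i-1})^r$. It therefore exceeds $(\theta r^{3i}\nu^{i-1})^r$ with probability at most $r^{-ir}$. The draws in $(s,s^*]$ are treated in the same way, with $r^{10i}$ in place of $r^{3i}$.

Thus, outside an event of probability at most $4r^{-r}$, the following hold in every level $j+i$:

- all corrections in $(s,s^*]$ have size at most $\nu^{i-1}r^{10i}$;
- all corrections in $(s^*,s']$, and all deficits at time $s'$, are at most $\nu^{i-1}r^{3i}$.

*Step 3: old scores are used up.* Put $G_i=U_{j+i}(s^*,s']$. We claim that

$$y_v(s^*)-G_i\le-1\quad\text{for }v\text{ in level }j+i.\tag{5.5}$$

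In case (i) this holds because $y_v(0)=-A_i$. In case (ii), Step 2 and (5.1) give $y_v(s^*)\le\nu^{i-1}r^{10i}$ and $y_v(s')\ge-\nu^{i-1}r^{3i}$. By (4.1),

$$G_{i+1}\ge F_{j+i}(s^*,s']\ge N(G_i-2\nu^{i-1}r^{10i}).$$

Steadiness gives $G_1\ge r^{11}/2-r^2\ge r^{11}/3$. Since $N=\nu r^{12}$, it follows that

$$G_i/N^{i-1}\ge r^{11}/3-2\sum_{g\ge1}r^{12-2g}\ge r^{11}/4 .$$

Thus $G_i\ge\nu^{i-1}r^{12i-1}/4\ge\nu^{i-1}r^{10i}+1$, which proves (5.5).

A point not corrected in $(s^*,s']$ therefore has $y_v(s')\le-1$. For any other point, $y_v(s')$ is at most the size of its last correction. With Step 2, this proves (a).

*Step 4: many deficits remain.* Let $h\ge3$ be an integer. Call a draw of a member $v$ of level $j+1$ at a time $t\in(s^*,s']$ *protective* if

$$(s'-t)/\tau<\max\{h,\ 1+(D_v(t-1)+1)/\theta\}.$$

If $v$ has no protective draw, then $y_v(s')\le-1$. This is (5.5) when $v$ is not corrected in $(s^*,s']$. Otherwise its last correction, at time $t$, leaves a score of at most $(D_v(t-1)+1)/\theta$. By steadiness the score then falls by at least $(s'-t)/\tau$.

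By (5.2) with $q=2$, we have $E(D_v(t)+1)^2\le C$ for $t\ge s^*$. By Markov's inequality, the expected number of protective draws of $v$ at times $t\le s'-h\tau$ is at most

$$\sum_{u\ge h\tau}\frac{C}{\theta^2\tau\,(u/\tau-1)^2}\le\frac{C}{\theta^2(h-2)} .$$

Fix $h=h(\theta)$ so that this is at most $1/2$. Independently of those observations, $v$ is not drawn at all in the rest of $(s^*,s']$ with probability at least $(1-1/\tau)^{h\tau}\ge4^{-h}$. So the number $N'$ of members with no protective draw satisfies $EN'\ge2c_0N$, where $c_0=4^{-h-1}$.

Whether $v$ has a protective draw depends only on the times at which $v$ is drawn. Replacing $Z_t$ by $x_*$ thus changes $N'$ by at most $1$. It changes nothing unless $Z_t$ lies in level $j+1$, an event of probability $N/\tau$. The martingale $E(N'\mid Z_{s+1},\dots,Z_t)$ therefore has increments at most $2$ in absolute value, and conditional variances at most $N/\tau$. These variances sum to at most $Nr^{11}$. By (B),

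$$P(N'<c_0N)\le\exp(-c_0^2r^{13}/6).$$

This proves (b). The exceptional probabilities of Steps 2 and 4 total less than $e^{-r}$.

THEOREM 1. *For each $\theta\in(0,1/2]$ there is $c>0$ with the following property. For all sufficiently large $m$ there are a nearly orthonormal population in $\mathbb R^m$ and a vector $x_*\in S_1$, with $P(Z_1=x_*)\ge1/3$, such that every $\theta$-rule started from $B_1=x_*$ satisfies*

$$P\big(\operatorname{err}(B_{n+1})\ge c\big)\ge1-1/m\qquad\text{for each }0\le n\le\exp\big(m/(\log m)^{25}\big).$$

PROOF. Let $r$ be the least even integer exceeding $3\log m$, and let $k+1=\lfloor(m-1)/N\rfloor$. For large $m$,

$$\tau_0/r\ge e^{k+2}\ge\exp\big(m/(\log m)^{25}\big).$$

Fix $n\le\tau_0/r$. Put $t_j=\max(0,n-\tau_j/r)$ for $j<k$, and $t_k=n$. Then $t_0=0$, and the intervals $J_j=(t_j,t_j+\tau_j/r]$, $j<k$, are nested.

For each $j<k$ apply Lemma 3 with $s=t_j$, and Lemma 4 with $s=t_j$, $s'=t_{j+1}$. Case (i) applies if $t_j=0$, and case (ii) otherwise. Discard all the exceptional events. Their total probability is at most $2ke^{-r}\le1/m$.

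Put $\rho_j=\theta\nu H_j(t_j)/8$. If $t_j=0$, this is the value required in case (i). We show by induction on $j<k$ that $\rho_j\ge r$, that level $j$ is steady from $t_j$ at rate $\rho_j$, and that (5.1) holds with $s=t_j$ and $\rho=\rho_j$.

For $j=0$, all deficits in level $0$ start at $1$, and $U_0(J_0)\le1$ by Lemma 1. So Lemma 3 applies. Also $\rho_0=\theta\nu/8\ge r$, and (5.1) holds because $8/\theta\le r^7$.

Suppose the assertion holds for some $j\le k-2$, and put $H=H_{j+1}(t_{j+1})$. By Lemma 4, $H\ge c_0\rho_j$, and at time $t_{j+1}$ no deficit in level $j+1$ exceeds $r^3\rho_j\le r^4H$. By steadiness and Lemma 1,

$$U_{j+1}(J_{j+1})\le K\rho_j/r+1\le(K+1)\rho_j/r\le H .$$

Lemma 3 now shows that level $j+1$ is steady from $t_{j+1}$ at rate

$$\rho_{j+1}\ge\theta c_0\nu\rho_j/8\ge\nu\rho_j/r\ge r.$$

For $v$ in level $j+1+i$, $i\ge1$, Lemma 4(a) gives

$$|y_v(t_{j+1})|\le\rho_j\nu^ir^{3i+3}\le\rho_{j+1}\nu^{i-1}r^{3i+4}\le\rho_{j+1}\nu^{i-1}r^{7i}.$$

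This completes the induction.

By Lemma 4(b) with $j=k-1$, the vector $B_{n+1}$ misclassifies at least $c_0N$ members of level $k$. Each has probability $1/(2N)$, so we may take $c=c_0/2$.

**6. The number of corrections.** With levels of bounded size, the same construction gives a fully exponential range of $n$.

THEOREM 2. *For each $\theta\in(0,1/2]$ and $\eta\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $m$ there are a nearly orthonormal population in $\mathbb R^m$ and a vector $x_*\in S_1$, with $P(Z_1=x_*)\ge1/3$, such that every $\theta$-rule started from $x_*$ satisfies*

$$EM_n\ge c\,n^{1-\eta}\qquad\text{for }1\le n\le e^{cm}.$$

PROOF. Take $\nu=1$, $q=2$ and $Y=\Lambda=16/\theta^2$. Choose an integer $R=N$ with $R\ge16\Lambda/\theta$ and $R^\eta\ge\Lambda^2$. Let $k+1=\lfloor(m-1)/R\rfloor$, so that $\tau_0\ge e^{m/(2R)}$ for large $m$.

Apply Lemma 2 with $s=0$ and $\rho=1$. Take $D_v\equiv1$ in level $0$, as Lemma 1 permits, and $D_v(0)=\Lambda^l$ in level $l$. Then $\phi_l\le\Lambda^{2l}$, so $Ed_v(t)^2\le4\Lambda^{2l}$ in level $l$ at all times.

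Let $\tau_k\le n\le\tau_0$. Choose $j$ with $\tau_j\le n<R\tau_j$, and write $F_l=F_l(0,n]$. Each member of level $j$ is drawn by time $n$ with probability at least $1/2$, and its first correction has size at least $\theta\Lambda^j$. Thus $EF_j\ge\theta N\Lambda^j/2$.

The initial scores are negative, so (4.1) gives $EF_l\ge N\,EF_{l-1}-2N\Lambda^l$. Since $N^{k-j+1}=\tau_j/2>n/(2R)$,

$$EF_k\ge N^{k-j+1}\Lambda^j\Big(\frac\theta2-2\sum_{i\ge1}(\Lambda/N)^i\Big)\ge\frac{\theta\Lambda^jn}{8R}.$$

The expected sum of the squared sizes of the corrections in level $k$ is at most $2n\Lambda^{2k}/\theta^2$. By the Schwarz inequality,

$$EM_n\ge\frac{\theta^2(EF_k)^2}{2n\Lambda^{2k}}\ge\frac{\theta^4\,n}{128R^2\Lambda^{2(k-j)}}\ge\frac{\theta^4}{128R^2}\,n^{1-\eta},$$

because $\Lambda^{2(k-j)}\le R^{\eta(k-j)}\le n^\eta$. For $n<\tau_k=2R$ the same bound follows from $EM_1\ge1/2$.

THEOREM 3. *On any nearly orthonormal population in $\mathbb R^m$, the rule $\lambda_n\equiv2$ makes at most $2^m-1$ corrections, from any $B_1$ and in any order of observation.*

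PROOF. We show by induction on $p$ that a finite run of consecutive corrections involving at most $p$ vectors has length at most $2^p-1$. This is clear for $p=0$.

Among the vectors involved, let $x$ have the greatest violation $d=(B\cdot x)^->0$ at the start of the run. Let $F$ be the total length of the steps in the run, and put $w=F/(8m)$. For any $x'$, the corrections at other vectors change $B\cdot x'$ by amounts whose absolute values sum to at most $w$. Each correction at $x'$ removes its violation and has twice that length. So the corrections at $x'$ have total length at most $2(d+w)$. Hence $F\le2m(d+w)$, which gives $w\le d/3$.

After the first correction at $x$, the product $B\cdot x$ therefore stays at least $d-w>0$. Thus $x$ is corrected only once. The runs before and after this correction involve at most $p-1$ vectors, and the induction is complete.

For this rule, then, $\sum_nE\operatorname{err}(B_n)<2^m$. Among nearly orthonormal populations, the exponent in the range of $n$ is thus best possible up to a constant factor in Theorem 2, and up to a power of $\log m$ in Theorem 1.

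**7. Conclusions.** The theorem of [3] cannot be supplemented by a bound, polynomial in $m$ and $1/\epsilon$, on the number of observations needed to make the error small. This is so for every algorithm of the class and every plan of sampling by categories.

Our starting vector is one that [3] allows. If $p$ initial samples are drawn at random from their categories, they all equal $\pm x_*$ with probability at least $3^{-p}$, and $B_1$ is then a positive multiple of $x_*$. So for fixed $p$, the expected error in the setting of Theorem 1 is bounded below under random initialization also.

Most of the violations in the examples are extremely small, and for factors at most $2$ this is unavoidable. The lemmas of [3] bound the total length of the steps by $|B_1|/\epsilon$, so at most $|B_1|/(\theta\delta\epsilon)$ corrections can arise from violations greater than $\delta$. The difficulty is that a small violation earns only a small correction, which the corrections for rarer individuals then undo. We have not determined whether the logarithmic factor in Theorem 1 can be removed, or how long the error can persist when the margin is fixed and the dimension grows.
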